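# Variance Bounds for Risk-Averse Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization selects $k$ seed nodes with the largest *expected* spread. A campaign that runs once needs a guarantee on the *realized* spread. Two standard formulations are maximizing the conditional value at risk (CVaR), and minimizing the number of seeds that reach a target with a given probability. For the first, the ratio $1-1/e$ was known only for portfolios of seed sets. For the second, the known guarantee rests on a concentration property that was proved only for one-way bipartite graphs.

Our main result is a variance bound for the independent cascade model on every undirected network. The spread of a seed set has variance at most $4n\Delta\ln(en/\Delta)$, where $n$ is the number of nodes and $\Delta$ is the largest marginal gain of one more seed. The bound does not depend on the number of diffusion steps and is tight up to the logarithm. It follows from a three-point inequality for bond percolation of a form conjectured by Gladkov and Zimin.

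We deduce that a number of uniformly random seeds that is independent of the network guarantees, with high probability, the expected spread of any seed set up to $\epsilon n$. We compute a single seed set whose CVaR is at least $(1-1/e)$ times the optimum, less $\epsilon n$, and show that this is NP-hard on directed networks. For seed minimization we obtain ratio $\ln n$ with additive error $\tilde O(\sqrt n)$ on all undirected networks and $\tilde O(n^{2/3})$ on all directed ones.

## 1 Introduction

In the *independent cascade* (IC) model, a diffusion starts from a set $S$ of active seed nodes in a network with $n$ nodes. Each newly active node gets one chance to activate each out-neighbor, and succeeds with a probability attached to the edge. The *spread* $R(S)$ is the final number of active nodes, and the *influence* is its expectation $I(S)$. Kempe, Kleinberg, and Tardos [9] showed that $I$ is monotone and submodular. The greedy algorithm therefore attains a $1-1/e$ fraction of $\mathrm{OPT}_k:=\max_{|S|\le k}I(S)$.

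The expectation can say little about a single run.

**Example 1.1.** Join $n-1$ nodes by edges of probability $1$, and attach a seed to them by one edge of probability $1/2$. The influence is about $n/2$, but half of the time the seed reaches nobody.

Two lines of work address this risk. The first maximizes $\mathrm{CVaR}_\alpha(S)$, the average spread over the worst $\alpha$ fraction of outcomes. This objective is not submodular, and for general random submodular utilities it admits no multiplicative approximation unless P = NP [11]. Ohsaka and Yoshida [14] and Wilder [17] therefore allow a *portfolio*, which is a convex combination of seed sets. A portfolio cannot be deployed in a campaign that seeds one set once.

The second line is *seed minimization with probabilistic coverage guarantee*, introduced by Zhang, Chen, Sun, Wang, and Zhang [19]. Given $\eta$ and $P$, it asks for a smallest $S$ with $\Pr[R(S)\ge\eta]\ge P$. They obtain a logarithmic ratio with an additive error that depends on how well the spreads of certain seed sets concentrate. They bound this error by $O(\sqrt n)$ for one-way bipartite graphs, where a diffusion ends after one step. For other networks the evidence is empirical.

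Both problems lead to the same question: *can the spread of a well-chosen seed set be guaranteed on an arbitrary network?* In Example 1.1 the risk is removed by one more seed, placed behind the unreliable edge. In general, however, the fluctuations may be produced by many edges and many steps, with no single place to repair.

### Contributions and overview

Let $\Delta(S):=\max_v\big(I(S\cup\{v\})-I(S)\big)$. In Section 4 we show that every seed set in every undirected IC network satisfies

$$\mathrm{Var}[R(S)]\ \le\ 4n\,\Delta(S)\ln\frac{en}{\Delta(S)}. \tag{1}$$

So whenever the spread fluctuates, some single node has a large marginal gain. After $k$ greedy steps the marginal gains are $O(n/k)$, and the standard deviation is $O(n\sqrt{\ln k/k})$. No assumption is made on degrees, expansion, depth, or distance from criticality. For directed networks (1) is false, and we prove a weaker deviation bound.

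In Section 5 we amplify the confidence. Adding $\tilde O(\epsilon^{-3}\ln^2(1/\alpha))$ uniformly random seeds to any set $S$ in an undirected network gives spread at least $I(S)-\epsilon n$ with probability $1-\alpha$.

In Section 6 we treat CVaR maximization with a single seed set. On undirected networks we obtain ratio $1-1/e$ with additive error $\epsilon n$. On directed networks no constant ratio is possible unless P = NP, even with this additive error.

In Section 7 we remove the concentration hypothesis of [19]. For $\eta$ bounded away from $n$, the additive error is $\tilde O(\sqrt n)$ on undirected networks and $\tilde O(n^{2/3})$ on directed ones. The longer proofs are in the appendices.

## 2 Related work

**Risk-averse optimization.** Ohsaka and Yoshida [14] gave an additive guarantee for portfolios, and Wilder [17] obtained the ratio $1-1/e$. For single sets, Zhou and Tokekar [20] give a guarantee whose additive error depends on the curvature and on $\alpha$ and cannot be made arbitrarily small. Wu and Küçükyavuz [18] give an exact integer programming method. Khanna and Lucier [10] study the risk-neutral problem on undirected networks.

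**Variance of cascades.** The closest result to (1) is due to Sadeh, Cohen, and Kaplan [15]. For IC diffusions stopped after $\tau$ steps, including directed ones, they prove $\mathrm{Var}[R(S)]\le\tau I(S)\max_v I(\{v\})$. That bound is the better one for short diffusions of small influence. It is vacuous once a single node outside $S$ has influence $\Omega(n)$, as in a supercritical network. Our proof shares its scheme: expose part of the randomness, apply the law of total variance, and induct on a reduced model. We work with a pair of targets and expose one edge at a time. An entropy potential pays for each step, which removes the dependence on $\tau$.

**Percolation on arbitrary graphs.** Aldous [1] proved weak concentration of the time at which a giant component emerges. Hutchcroft [8] showed that the largest cluster is typically within a constant factor of its median size. A three-point bound of the form of Theorem 4.1 was conjectured by Gladkov and Zimin [6], and Gladkov [5] proved a weaker qualitative statement. We know of no earlier proof. Our argument uses an inequality of van den Berg, Häggström, and Kahn [3], which also appears in recent work on the Kozma–Nitzan conjecture [7]. Our directed bound uses the decision-tree argument of O'Donnell, Saks, Schramm, and Servedio [13].

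## 3 Preliminaries

**Models.** An IC network is *undirected* if both directions of each edge $e$ have the same probability $p_e$. We then use the standard equivalent description [10]. Each edge is *open* independently with probability $p_e$, and $R(S)$ counts the nodes in the open clusters that meet $S$. We write $A\leftrightarrow B$ if an open path, possibly of length zero, joins $A$ to $B$.

Our upper bounds for directed networks hold in every *triggering model* [9]. There each node $w$ independently draws a set $T_w$ of nodes, and becomes active when a member of $T_w$ does. The directed IC and linear threshold models are special cases. We assume that the model can be sampled efficiently.

In all these models $I$ is monotone and submodular. We write $I(v\mid S):=I(S\cup\{v\})-I(S)$. Submodularity implies that $\Delta(S)$ is non-increasing in $S$ and that $\mathrm{OPT}_k/k$ is non-increasing in $k$.

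**Greedy sequences.** A sequence $S_0\subset S_1\subset\cdots\subset V$ is *greedy* if each step adds one node $v$ with $I(v\mid S_i)\ge\Delta(S_i)-n^{-2}$. By Hoeffding's inequality, such a sequence can be computed with high probability from polynomially many simulations. Each of the first $k$ steps gains at least $\Delta(S_k)-n^{-2}$, and $I(S_k)\ge k$. Hence

$$\Delta(S_k)\le 2I(S_k)/k. \tag{2}$$

If $S_0=\emptyset$, the standard analysis [12] gives $I(S_k)\ge(1-1/e)\mathrm{OPT}_k-1$.

**Risk measures.** For $\alpha\in(0,1)$, define the quantile and the conditional value at risk [16] by

$$Q_\alpha(S):=\max\{t:\Pr[R(S)\ge t]\ge1-\alpha\},\qquad \mathrm{CVaR}_\alpha(S):=\min_{0\le h\le1/\alpha,\ \mathbb E h=1}\mathbb E[h\,R(S)].$$

The minimum is over random variables $h$. We have $\mathrm{CVaR}_\alpha(S)\le\min\{Q_\alpha(S),I(S)\}$. Since $\mathbb Eh^2\le1/\alpha$, the Cauchy–Schwarz inequality gives

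$$\mathrm{CVaR}_\alpha(S)\ge I(S)-\sqrt{\mathrm{Var}[R(S)]/\alpha}. \tag{3}$$

**A conditional correlation inequality.**

**Theorem 3.1** (van den Berg, Häggström, and Kahn [3]). *In an undirected network, let $A,S$ be sets of nodes such that $F=\{A\not\leftrightarrow S\}$ has positive probability. For all nodes $v,t$,*

$$\Pr[v\leftrightarrow A,\ t\leftrightarrow S\mid F]\le\Pr[v\leftrightarrow A\mid F]\,\Pr[t\leftrightarrow S\mid F].$$

The form for sets follows from the one for single nodes by merging $A$ into one node and $S$ into another.

Throughout, $\psi(x):=4x\ln(e/x)$ and $\psi(0):=0$. This function is increasing and concave on $[0,1]$.

## 4 Variance Bounds

### 4.1 Upper bound for undirected networks

The activations of two nodes can be strongly correlated only if the nodes have a good chance of lying in the same unseeded cluster.

**Theorem 4.1** (Covariance bound). *In an undirected network, let $S$ be a set of nodes, let $u,v$ be nodes, and let $\delta_{uv}:=\Pr[u\leftrightarrow v,\ u\not\leftrightarrow S]$. Then*

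$$\mathrm{Cov}\big(\mathbf 1[u\leftrightarrow S],\mathbf 1[v\leftrightarrow S]\big)\le\psi(\delta_{uv}).$$

The proof is in Appendix A. Symmetry of the edges is essential. If a seed activates a hub with probability $1/2$, and the hub has sure directed edges to $u$ and $v$, then the covariance is $1/4$ although neither of $u,v$ can reach the other.

**Theorem 4.2** (Variance bound). *In an undirected network, every seed set satisfies $\mathrm{Var}[R(S)]\le n^2\psi(\Delta(S)/n)$. In particular, after $k\ge2$ steps of a greedy sequence,*

$$\mathrm{Var}[R(S_k)]\le n^2\,\psi\!\left(\frac{2I(S_k)}{kn}\right)\le\frac{8n^2\ln(2k)}{k}.$$

*Proof.* Seeding $u$ gains its cluster exactly when that cluster misses $S$. So $\sum_v\delta_{uv}=I(u\mid S)\le\Delta(S)$. By Theorem 4.1 and Jensen's inequality,

$$\mathrm{Var}[R(S)]\le\sum_{u,v}\psi(\delta_{uv})\le n^2\psi\Big(n^{-2}\sum_{u,v}\delta_{uv}\Big)\le n^2\psi(\Delta(S)/n).$$

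The second claim follows from (2). ∎

The greedy spread is thus concentrated in relative terms whenever $I(S_k)\gg(n/k)\ln k$.

### 4.2 Lower bound

**Example 4.3.** Take $M$ groups of $a$ nodes, each connected by edges of probability $1$. Join each group to a center $s$ by one edge of probability $1/2$. For $S=\{s\}$ we have $\Delta(S)=a/2$ and

$$\mathrm{Var}[R(S)]=Ma^2/4=(n-1)\Delta(S)/2.$$

So Theorem 4.2 is tight up to its logarithm.

### 4.3 Directed networks

Appendix D gives a directed IC network with $\mathrm{Var}[R(S)]=\Omega(n^2)$ and $\Delta(S)=O(n^{5/6})$. The following weaker bound, proved in Appendix B, holds in general.

**Theorem 4.4.** *In a triggering model, for every $S$ and $t>0$,*

$$\Pr\big[|R(S)-I(S)|\ge t\big]\le 3n\Delta(S)/t^{3/2}.$$

## 5 Confidence Amplification: Random Seeds

With Chebyshev's inequality, failure probability $\alpha$ costs a number of seeds that is about linear in $1/\alpha$. The next theorem makes the cost polylogarithmic. The additional seeds are chosen with no knowledge of the network or of $S$.

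**Theorem 5.1.** *Let $\epsilon\in(0,1/2]$ and $\alpha\in(0,1/e]$, and set*

$$j(\epsilon,\alpha):=\Big\lceil 20\,\epsilon^{-1}\big\lceil2\epsilon^{-1}\ln(1/\alpha)\big\rceil^2\ln^2(2/\epsilon)\Big\rceil.$$

*Let $T$ consist of $j\ge j(\epsilon,\alpha)$ independent uniformly random nodes. For every undirected network and every seed set $S$,*

$$\Pr\big[R(S\cup T)\le I(S)-\epsilon n\big]\le\alpha,$$

*where the probability is over $T$ and the diffusion.*

The proof, in Appendix C, bounds successive moments of the fraction of nodes that are missed.

## 6 Risk-Averse Maximization

**Theorem 6.1.** *In an undirected network, let $S_k$ be the greedy set of size $k\ge2$, started from $\emptyset$. For every $\alpha\in(0,1)$,*

$$Q_\alpha(S_k)\ge\mathrm{CVaR}_\alpha(S_k)\ge(1-1/e)\mathrm{OPT}_k-n\sqrt{\frac{8\ln(2k)}{\alpha k}}-1.$$

*Every set $S$ of at most $k$ nodes satisfies*

$$\mathrm{CVaR}_\alpha(S)\le\mathrm{OPT}_k,\qquad Q_\alpha(S)\le\mathrm{OPT}_k+O\Big(nk^{-1/3}\sqrt{\ln k/(1-\alpha)}\Big).$$

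*Proof.* The first display follows from (3) and Theorem 4.2. The bound on $\mathrm{CVaR}_\alpha(S)$ holds because it is at most $I(S)$.

For the quantile, extend $S$ by $j=\lceil k^{2/3}\rceil$ greedy steps, stopping early if $V$ is reached. Call the result $S'$. By monotonicity, Chebyshev's inequality, and Theorem 4.2,

$$Q_\alpha(S)\le Q_\alpha(S')\le I(S')+n\sqrt{\frac{8\ln(2j)}{(1-\alpha)j}}.$$

Finally, $I(S')\le\mathrm{OPT}_{k+j}\le\mathrm{OPT}_k+jn/k$. ∎

For large $k$, one set therefore serves every fixed risk level. It also competes with the best portfolio, since the CVaR of a portfolio is at most its mean, and so at most $\mathrm{OPT}_k$.

**Corollary 6.2.** *Consider undirected networks, and let $\alpha\in(0,1)$ and $\epsilon\in(0,1/2]$.*

1. *For fixed $\alpha$ and $\epsilon$, a randomized polynomial-time algorithm returns, for any $k$ and with high probability, a set $S$ of at most $k$ nodes with*
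$$\mathrm{CVaR}_\alpha(S)\ge(1-1/e)\max_{|S'|\le k}\mathrm{CVaR}_\alpha(S')-\epsilon n.$$
2. *Let $j=j(\epsilon,\epsilon\alpha/10)$ and $k\ge j/\epsilon$. With probability at least $0.9$, the first $k-j$ greedy nodes together with $j$ random nodes have $\mathrm{CVaR}_\alpha$ at least $(1-1/e)\mathrm{OPT}_k-3\epsilon n-1$.*

*Proof.* For part 1, Theorem 6.1 suffices when $k$ exceeds a constant $k_0(\epsilon,\alpha)$. Otherwise we enumerate all seed sets and return the one with the best empirical CVaR. An error of $\epsilon\alpha/2$ in the distribution function of $R(S)$ changes its CVaR by at most $\epsilon n/2$. Polynomially many simulations give this accuracy for all the sets.

For part 2, apply Theorem 5.1 and Markov's inequality. With probability at least $0.9$ over the random nodes, the spread falls below $I(S_{k-j})-\epsilon n$ with probability at most $\epsilon\alpha$. The CVaR is then at least $I(S_{k-j})-2\epsilon n$. It remains to use $\mathrm{OPT}_{k-j}\ge\mathrm{OPT}_k-\epsilon n$. ∎

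The restriction to undirected networks is necessary.

**Theorem 6.3.** *For every fixed $\alpha\in(0,1)$ there is $c>0$ such that it is NP-hard to distinguish the following cases for a directed IC network and a budget $k$:*

- *some set of $k$ nodes has $\mathrm{CVaR}_\alpha\ge cn$;*
- *every set of $k$ nodes has $\mathrm{CVaR}_\alpha\le Q_\alpha\le n^{0.97}$.*

The proof is in Appendix D. It replaces the unreliable edge of Example 1.1 by a long critical branching process, which no small set of seeds can bypass.

## 7 Seed Minimization with a Probabilistic Guarantee

**Theorem 7.1.** *Fix $c>0$ and $\beta\in(0,1/2]$, and let $\eta\le(1-c)n$. Let $k^*$ be the least size of a set with $\Pr[R(S)\ge\eta]\ge\beta$. Every greedy sequence started from $\emptyset$ contains a set $S$ with $\Pr[R(S)\ge\eta]\ge1-\beta$ and*

$$|S|\le k^*\ln n+\begin{cases}O(\sqrt n\,\ln^{3/2}n)&\text{in undirected IC networks,}\\ O(n^{2/3}\ln n)&\text{in all triggering models.}\end{cases}$$

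Taking $\beta=\min\{P,1-P\}$ gives the guarantee for the problem of [19]. For a polynomial-time algorithm, estimate the failure probability of each greedy set within $\beta/4$, and stop when the estimate is at most $3\beta/4$. The theorem, applied with $\beta/2$, bounds the size of the output.

*Proof.* By Theorems 4.2 and 4.4,

$$\Pr\big[|R(S)-I(S)|\ge t\big]\le K\max\{\Delta(S),1\}/t^\gamma, \tag{4}$$

where $(K,\gamma)=(4n\ln(en),2)$ in the first case and $(3n,3/2)$ in the second. Put $t_0=(K/\beta)^{1/\gamma}$. We may assume that $n$ is large, so that $2\le t_0\le cn/2$ and $n^{-2}\le c/4$.

Let $t(S):=|I(S)-\eta|$. Call $S$ *undecided* if $t(S)\le t_0$ or $\Pr[|R(S)-I(S)|\ge t(S)]\ge\beta$. The set $V$ is not undecided.

*Any greedy sequence contains at most $B=O(t_0)$ undecided sets.* If $t(S)\le t_0$, then $I(S)\le(1-c/2)n$, so some node is missed with probability at least $c/2$. The next step gains at least $c/4$. There are therefore at most $8t_0/c+1$ such sets.

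Now let $S$ be undecided with $2^rt_0<t(S)\le2^{r+1}t_0$ for an integer $r\ge0$. By (4), $\max\{\Delta(S),1\}>2^{r\gamma}$, so the next step gains at least $2^{r\gamma}/2$. On each side of $\eta$ there are at most $2\cdot2^{r(1-\gamma)}t_0+1$ such sets. Summing over $r\le\log_2n$ proves the claim.

*A small set has influence at least $\eta$.* Extend a set that attains $k^*$ greedily. Every set in this sequence reaches $\eta$ with probability at least $\beta$, so it is undecided as long as its influence is below $\eta$. Hence some set of at most $m:=k^*+B$ nodes has influence at least $\eta$.

*The greedy sequence from $\emptyset$.* By submodularity, $\Delta(S_i)\ge(\eta-I(S_i))/m$. It follows that

$$\eta-I(S_i)\le ne^{-i/m}+i/n^2,$$

which is at most $2$ for $i=\lceil m\ln n\rceil$. (If this exceeds $n$, the theorem is trivial.) Within $B$ further steps we meet a set $S$ that is not undecided. It has $I(S)\ge\eta-2$ and $t(S)>t_0\ge2$, so $I(S)>\eta$. Therefore

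$$\Pr[R(S)<\eta]\le\Pr[|R(S)-I(S)|\ge t(S)]<\beta,$$

and $|S|\le k^*\ln n+O(t_0\ln n)$. ∎

The undirected bound of Theorem 7.1 is tight up to logarithms. In Example 4.3 with $a=1$ and $\eta=n/2$, the center alone succeeds with probability at least $1/2$. Any $j$ seeds reach at most $1+j+\mathrm{Bin}(n-1,1/2)$ nodes, so success probability $0.9$ requires $j=\Omega(\sqrt n)$.

## Conclusion

On undirected networks, the variance of the spread is controlled by the marginal gain of one more seed. As a result, greedy seed sets are reliable, and a few random seeds secure the expected spread of any other set. On directed networks, risk-averse maximization is inapproximable, while seed minimization still has sublinear additive error.

Our CVaR guarantee has an additive term, and we do not obtain a purely multiplicative one when the optimum is below about $n/k$. We also leave open whether the logarithm in (1) is needed, and whether the exponent $2/3$ can be lowered to $1/2$ for directed IC networks.

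## A Covariance bound: Proof of Theorem 4.1

We prove a version in which $u$ is replaced by a set, since Appendix C needs it. For sets of nodes $A,S$ and a node $v$, define the events

$$F=\{A\not\leftrightarrow S\},\qquad J=F\cap\{v\leftrightarrow A\},\qquad D=\{v\not\leftrightarrow A\cup S\},$$

and the probabilities

$$x=\Pr[J],\qquad y=\Pr[F],\qquad q=\Pr[D],\qquad z=\Pr[F\cap D].$$

The event $F\cap\{v\not\leftrightarrow S\}$ is the disjoint union of $F\cap D$ and $J$, so its probability is $z+x$.

On the triangle $0\le x\le y\le1$ define

$$\Phi(x,y):=3x\ln\frac yx+x\ln\frac1x,\qquad\Phi(0,y):=0.$$

This function is continuous, nonnegative, and jointly concave.

**Lemma A.1.** *In every undirected network, $z-qy\le\Phi(x,y)$.*

Theorem 4.1 is the case $A=\{u\}$, where $x=\delta_{uv}$. Indeed, passing to complements and using $\Pr[v\not\leftrightarrow S]\ge q$, the covariance is

$$z+x-y\Pr[v\not\leftrightarrow S]\le\Phi(x,y)+x\le4x\ln(1/x)+x\le\psi(x).$$

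We prove the lemma by induction on the number of *random* edges, those with $0<p_e<1$. Let $W$ be the set of nodes joined to $A$ by edges of probability $1$, including $A$ itself.

### A.1 Base case

If no random edge has an endpoint in $W$, then the clusters of $A$ cover exactly $W$ almost surely. The event $F$ is deterministic, and $z-qy=0$.

### A.2 Exposing one edge

Otherwise, take a random edge $e=\{w,t\}$ with $w\in W$. A subscript $p\in[0,1]$ will refer to the network in which $e$ has probability $p$. The quantities $x_p,y_p,q_p,z_p$ are affine in $p$. Put

$$a=q_0-q_1\ge0,\qquad b=y_0-y_1\ge0.$$

**Lemma A.2.** $x_1y_0-x_0y_1\ge a\,y_0^2$.

*Proof.* If $y_0=0$, both sides vanish. So assume $y_0>0$.

Opening $e$ attaches the cluster of $t$ to $A$ and changes nothing else. In terms of the network without $e$, this gives

$$y_1=\Pr\nolimits_0[F,\ t\not\leftrightarrow S],\qquad a=\Pr\nolimits_0[D,\ v\leftrightarrow t],$$

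$$x_1=\Pr\nolimits_0[J,\ t\not\leftrightarrow S]+\Pr\nolimits_0[F,\ D,\ v\leftrightarrow t]. \tag{5}$$

The two terms in (5) distinguish whether $v$ was already joined to $A$ or becomes joined through $e$.

By Theorem 3.1, the events $\{v\leftrightarrow A\}$ and $\{t\not\leftrightarrow S\}$ are positively correlated given $F$. The first term of (5) is therefore at least $x_0y_1/y_0$.

For the second term, condition on the node set $C$ of the cluster of $v$. The event $D\cap\{v\leftrightarrow t\}$ says that $C$ contains $t$ and avoids $A\cup S$. The conditioning involves only edges with an endpoint in $C$. Given such a $C$, the event $F$ says that $A$ and $S$ are not joined in the network with $C$ deleted. Deleting nodes can only make this more likely, so its conditional probability is at least $y_0$. The second term is thus at least $ay_0$.

Hence $x_1\ge x_0y_1/y_0+ay_0$. ∎

**Lemma A.3.** *Let $\varphi(p):=\Phi(x_p,y_p)$. Then $\varphi(p)\ge(1-p)\varphi(0)+p\varphi(1)+p(1-p)ab$.*

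*Proof.* If $x_0=x_1=0$, then $\varphi\equiv0$. Lemma A.2 gives $ay_0=0$, and so $ab=0$.

Otherwise $0<x_p\le y_p$ for $p\in(0,1)$. Drop the subscript, and let primes denote derivatives in $p$, so that $x'=x_1-x_0$ and $y'=-b$. Put

$$h=\frac{xb}{y},\qquad g=x'+h.$$

The product $gy=x'y+xb$ does not depend on $p$, and equals $x_1y_0-x_0y_1$. By Lemma A.2, $gy\ge ay_0^2\ge ay^2$. Thus $g\ge ay$.

Direct differentiation gives $(x\ln(x/y))''=g^2/x$ and $(x\ln x)''=(g-h)^2/x$. Therefore

$$-\varphi''=\frac{3g^2+(g-h)^2}{x}=\frac{(2g-h)^2+2gh}{x}\ge\frac{2gb}{y}\ge2ab.$$

So $\varphi(p)-ab\,p(1-p)$ is concave on $(0,1)$. It is continuous on $[0,1]$, and the claim follows. ∎

### A.3 Inductive step

By the law of total covariance,

$$z_p-q_py_p=(1-p)(z_0-q_0y_0)+p(z_1-q_1y_1)+p(1-p)ab.$$

The networks with $p=0$ and $p=1$ have fewer random edges. By the induction hypothesis, the right side is at most $(1-p)\varphi(0)+p\varphi(1)+p(1-p)ab$. By Lemma A.3 this is at most $\varphi(p)$. Taking $p=p_e$ proves Lemma A.1. ∎

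## B Deviation bound: Proof of Theorem 4.4

Let $\omega=(T_w)_w$ be the list of triggering sets, and write $\Delta=\Delta(S)$. Let $X=n-R(S)$ be the number of missed nodes, and let $g$ be $X-\mathbb EX$ clipped to $[-t,t]$. Then

$$t^2\Pr[|X-\mathbb EX|\ge t]\le\mathrm{Cov}(X,g). \tag{6}$$

**Resampling one node.** Let $\omega^w$ be $\omega$ with $T_w$ redrawn. Every node reached from $S$ in $\omega^w$ is reached from $S\cup\{w\}$ in $\omega$. Hence

$$\mathbb E\big(g(\omega)-g(\omega^w)\big)_+\le I(w\mid S)\le\Delta. \tag{7}$$

**Short searches.** Suppose $f(\omega)\in\{0,1\}$ is computed by adaptively reading at most $\ell$ triggering sets. We show that $\mathrm{Cov}(f,g)\le\ell\Delta$, by the argument of [13].

Let $w_1,\dots,w_r$ be the distinct nodes read on input $\omega$. Let $\omega_i$ be $\omega$ with the sets of $w_1,\dots,w_i$ replaced by those of an independent copy. Then $\omega_r$ has the law of $\omega$ and is independent of $f(\omega)$. Therefore

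$$\mathrm{Cov}(f,g)=\mathbb E\big[f(\omega)(g(\omega_0)-g(\omega_r))\big]\le\mathbb E\sum_{i=1}^r\big(g(\omega_{i-1})-g(\omega_i)\big)_+.$$

The first $i-1$ answers determine whether there is an $i$th read, and which node it concerns. Given these answers, $(\omega_{i-1},\omega_i)$ is distributed as a fresh configuration and its resampling at $w_i$. By (7), each read contributes at most $\Delta$.

**Combining the bounds.** Let $C_u$ be the set of nodes that would activate $u$ if seeded alone. The node $u$ is missed exactly when $C_u\cap S=\emptyset$. Let $f_u$ indicate that $u$ is missed and $|C_u|\le\ell$. A backward search from $u$ computes $f_u$ with at most $\ell$ reads.

The remainder $X'=X-\sum_uf_u$ is nonnegative, and

$$\ell\,\mathbb EX'\le\sum_u\mathbb E\big[|C_u|\,\mathbf 1[u\text{ missed}]\big]=\sum_wI(w\mid S)\le n\Delta.$$

Since $|g-\mathbb Eg|\le2t$, we get $\mathrm{Cov}(X,g)\le n\ell\Delta+2tn\Delta/\ell$. Take $\ell=\sqrt t$ and apply (6). ∎

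## C Random seeds: Proof of Theorem 5.1

Let $X=1-R(S\cup T)/n$ and $\mu=1-I(S)/n$. We must bound $\Pr[X\ge\mu+\epsilon]$, and may assume that $\mu+\epsilon\le1$. Let $M_i=\mathbb EX^i$.

**Lemma C.1.** *If $M_i>0$ and $\lambda=\ln(1/M_i)$, then there is $\nu\in[0,1]$ with $\nu\le\lambda/j$ such that*

$$M_{i+1}\le M_i\big(\mu+\psi(\nu)+\nu\lambda\big).$$

*Proof.* Let $A$ consist of $i$ independent uniform nodes, and let $v$ be one more. Use the notation of Appendix A for the triple $(A,S\cup T,v)$, so that $x,y,q,z$ are functions of $(A,T,v)$. Then $M_i=\mathbb Ey$ and $M_{i+1}=\mathbb E[z+x]$. Put $\nu=\mathbb Ex/M_i$.

The value $y$ does not depend on $v$. Also $q\le\Pr[v\not\leftrightarrow S]$, whose average over $v$ is $\mu$. So $\mathbb E[qy]\le\mu M_i$. By Lemma A.1 and the concavity of $\Phi$,

$$M_{i+1}\le\mu M_i+\Phi(\nu M_i,M_i)+\nu M_i=M_i\Big(\mu+4\nu\ln\frac1\nu+\nu\lambda+\nu\Big).$$

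This gives the stated inequality.

It remains to bound $\nu$. Let $Y$ be the fraction of nodes joined to $A$, and let $\chi=\mathbf 1[A\not\leftrightarrow S]$. Averaging over $T$ and $v$ gives

$$M_i=\mathbb E[\chi(1-Y)^j],\qquad\nu M_i=\mathbb E[\chi(1-Y)^jY].$$

So $\nu$ is the mean of $Y$ under the density $\chi(1-Y)^j/M_i$. By Jensen's inequality and $(1-Y)e^Y\le1$,

$$e^{j\nu}\le\mathbb E\big[\chi(1-Y)^je^{jY}\big]/M_i\le1/M_i.\qquad∎$$

Set $m=\lceil2\epsilon^{-1}\ln(1/\alpha)\rceil$, $\Lambda=m\ln(2/\epsilon)$, and $\theta=\mu+\epsilon/2$. Then $\Lambda\ge2/\epsilon\ge4$ and $j\ge20\Lambda^2/\epsilon$.

We show by induction that $M_i\le\theta^i$ for $i\le m$. This is clear for $i=0$. Suppose it holds for some $i<m$. If $M_i\le\theta^{i+1}$, we are done, because $M_{i+1}\le M_i$.

Otherwise $M_i>(\epsilon/2)^m$, so $\lambda\le\Lambda$ and $\nu\le\nu_0:=\epsilon/(20\Lambda)$. Since $\ln(e/\nu_0)\le\ln(10e\Lambda^2)\le2\Lambda$,

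$$\psi(\nu)+\nu\lambda\le9\nu_0\Lambda<\epsilon/2.$$

Lemma C.1 now gives $M_{i+1}\le\theta M_i\le\theta^{i+1}$.

Finally, by Markov's inequality,

$$\Pr[X\ge\mu+\epsilon]\le\Big(\frac{\theta}{\mu+\epsilon}\Big)^m\le(1-\epsilon/2)^m\le\alpha.\qquad∎$$

## D Hardness for directed networks: Proof of Theorem 6.3

Feige [4] proved that, given a family of sets and an integer $k$, it is NP-hard to distinguish whether some $k$ sets cover the universe or any $k$ sets cover at most a $0.7$ fraction of it. Let $m$ be the size of the universe. By replicating all elements equally, we may assume that $m$ is large and that $k$ and the number of sets are at most $\sqrt m$. Asymptotics below are for $m\to\infty$ with $\alpha$ fixed.

**The network.** Let $\tau=\lceil1.6\,m/\ln(1/\alpha)\rceil$ and $w=m^4$.

- Layer $0$ consists of the $m$ elements. Each set has a node, with edges of probability $1$ to its elements.
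- Layers $1,\dots,\tau$ have $w$ nodes each. Every node in a layer has an edge of probability $1-e^{-1/w}$ to every node in the next layer.
- There are $m^6$ targets. Every node in layer $\tau$ has an edge of probability $20/\tau$ to every target.

The number of non-targets is $O(m^5)$, so $n=m^6+O(m^5)$. A node in any layer reaches at most one node of layer $\tau$ in expectation. It therefore reaches at most $20m^6/\tau=O(m^5)$ targets in expectation.

**A branching process.** If $z$ nodes of a layer are active, the nodes they activate in the next layer are the bins hit by $\mathrm{Poisson}(z)$ balls thrown into $w$ bins. Let $(Z_i)$ be the Galton–Watson process with $\mathrm{Poisson}(1)$ offspring, started from the active elements. We can couple it with the diffusion from these elements so that layer $i$ has at most $Z_i$ active nodes, with equality in all layers unless two balls collide. A collision has probability at most

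$$\sum_{i=1}^{\tau}\mathbb EZ_i^2/w\le\tau(m^2+m\tau)/w=o(1).$$

For a single ancestor, the theorems of Kolmogorov and Yaglom [2] give

$$\tau\Pr[Z_\tau>0]\to2,\qquad\tau\Pr[Z_\tau\ge\tau/20]\to2e^{-1/10}>1.8.$$

**If $k$ sets cover the universe.** Seed these sets. Layer $\tau$ has fewer than $\tau/20$ active nodes with probability at most

$$e^{-1.8m/\tau}+o(1)=\alpha^{9/8}+o(1).$$

Otherwise each target is activated independently with probability at least $1-1/e$. Hence $\Pr[R<n/2]\le\alpha^{9/8}+o(1)$, and

$$\mathrm{CVaR}_\alpha\ge\big(1-\alpha^{1/8}-o(1)\big)\,n/2.$$

**If any $k$ sets cover at most $0.7m$ elements.** Fix any $k$ seeds. The diffusion from the seeded set nodes fails to reach layer $\tau$ with probability at least

$$e^{-1.4m/\tau}-o(1)=\alpha^{7/8}-o(1).$$

The other seeds reach $O(km^5)=O(m^{5.5})$ targets in expectation. By Markov's inequality, they reach at most $m^{5.75}$ targets with probability $1-o(1)$. So with probability greater than $\alpha$, the spread is at most $2m^{5.75}\le n^{0.97}$. Thus $Q_\alpha\le n^{0.97}$. ∎

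The same network shows that (1) fails for directed edges. Let $S$ be layer $0$. Then $\Delta(S)=O(m^5)=O(n^{5/6})$. The spread is $O(n^{5/6})$ with constant probability and at least $n/2$ with constant probability, so its variance is $\Omega(n^2)$.
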